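# A short proof of a sharp error bound for the polar-light Stiefel retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar-light retraction parameterizes a part of the Stiefel manifold and can be inverted locally in closed form, which makes it useful for interpolation. Jensen and Zimmermann showed that coordinate matrices at Frobenius distance $\delta<\frac23$ are mapped to points whose Riemannian distance under the Euclidean metric is at most $2\arcsin(\frac32\delta)$. We give a short, elementary proof that this distance is at most $\delta$. No restriction on $\delta$ is needed, and the constant $1$ is optimal. The proof also covers the Cayley variant of the polar-light retraction. For the canonical Cayley retraction, we obtain the bound $\sqrt2\,\delta$, again under the Euclidean metric.

**Key words.** Stiefel manifold, retraction, polar decomposition, conditioning, manifold interpolation

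## 1. Introduction

A curve on the Stiefel manifold $\operatorname{St}(n,p)$ can be interpolated by passing to local coordinates, interpolating there, and mapping the result back. To estimate the error on the manifold, one has to know how much the last step can stretch distances.

For the polar-light parameterization $\varphi_E$ introduced in [3], this question is answered by the main theorem of Jensen and Zimmermann [4, Thm. 3.6]. It states that coordinate matrices $X,Y$ satisfy

$$
\operatorname{dist}_E(\varphi_E(X),\varphi_E(Y))\le 2\arcsin\left(\tfrac32\|X-Y\|_F\right)
\quad\text{if }\|X-Y\|_F<\tfrac23, \tag{1.1}
$$

where $\operatorname{dist}_E$ is the Riemannian distance under the Euclidean metric. Their proof, the only one we know of, has two stages. The first differentiates the inverse square root that occurs in $\varphi_E$ and estimates the resulting terms separately. Using the condition number of the symmetric polar factor [2, Thm. 8.8], it arrives at the Lipschitz constant $3$ in the Frobenius norm. The second stage converts Frobenius distance into Riemannian distance by means of a curvature bound for $\operatorname{St}(n,p)$ and a comparison theorem, see [4, eq. (3.5)].

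Sharper estimates are available for the classical polar factor retraction. Jiang, Ma, So and Zhang [5, Lem. A.2] show that it moves the base point by at most the norm of the tangent vector. Li et al. [7, Lem. 1] prove a nonexpansiveness property by observing that the orthonormal polar factor of a matrix with all singular values at least $1$ is its projection onto the convex hull of $\operatorname{St}(n,p)$. General perturbation bounds for this factor are given in [6], and its derivative is studied in [1].

*Original contribution.* We prove (1.1) in the stronger, global form

$$
\operatorname{dist}_E(\varphi_E(X),\varphi_E(Y))\le\|X-Y\|_F .
$$

The parameterization has the form $U=MH^{-1}$ with $H$ symmetric, and we differentiate the equation $M=UH$. The term containing $\dot H$ is orthogonal to $\dot U$, so it never has to be computed or estimated. The resulting bound on $\dot U$ controls the length of a curve on the manifold, and hence the Riemannian distance. Neither perturbation theory nor curvature is used.

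The individual ingredients are known. The inequality $\|\dot U\|_F\le\|\dot M\|_F$ below is the infinitesimal version of the nonexpansiveness used in [7], and we prove it directly. The estimate for the matrix exponential is standard and also appears in [4]. Bounding a distance by the length of a retracted line segment is a standard device, used for instance by Séguin and Kressner [8, App. A]. Our contribution is the observation that these three facts apply to $\varphi_E$ and give the optimal bound.

*Organization.* Section 2 fixes the notation. Section 3.1 contains the complete proof of (1.1) and its consequence for interpolation. Sections 3.2 and 3.3 treat the two Cayley-based maps, and Section 4 concludes.

## 2. Background

Throughout, $1\le p\le n$ and $n\ge2$. We write $\langle V,W\rangle=\operatorname{tr}(V^TW)$ for the Frobenius inner product, $\|\cdot\|_F$ for its norm, and $\|\cdot\|_2$ for the spectral norm. The space $\operatorname{skew}(p)$ of real skew-symmetric $(p\times p)$-matrices is orthogonal to the symmetric matrices. A dot denotes differentiation with respect to $t$.

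For skew-symmetric $A$, both the matrix exponential $e^A$ and the Cayley transformation $\operatorname{Cay}(A)=(I-A)^{-1}(I+A)$ are orthogonal. Along a smooth matrix curve $A(t)$, the exponential obeys Duhamel's formula

$$
\frac{d}{dt}e^{A}=\int_0^1e^{(1-s)A}\,\dot A\,e^{sA}\,ds. \tag{2.1}
$$

Indeed, integrating $\frac{d}{ds}\big(e^{(1-s)A}e^{sC}\big)$ gives $e^C-e^A=\int_0^1e^{(1-s)A}(C-A)e^{sC}\,ds$, and (2.1) follows by taking difference quotients.

### 2.1. The Stiefel manifold

Let $\operatorname{St}(n,p)=\{U\in\mathbb R^{n\times p}:U^TU=I_p\}$. Under the Euclidean metric, a piecewise smooth curve $U:[0,1]\to\operatorname{St}(n,p)$ has length $\int_0^1\|\dot U\|_F\,dt$. The distance $\operatorname{dist}_E$ between two points is the infimum of the lengths of the curves joining them. In particular,

$$
\|U(1)-U(0)\|_F\le\operatorname{dist}_E(U(0),U(1))\le\int_0^1\|\dot U\|_F\,dt. \tag{2.2}
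$$

For fixed orthogonal matrices $Q\in O(n)$ and $S\in O(p)$, the map $U\mapsto QUS$ preserves lengths, and therefore distances.

### 2.2. The polar-light retraction

The tangent space at $E=\begin{bmatrix}I_p\\0\end{bmatrix}$ is the space of coordinate matrices

$$
\mathcal T=\left\{\begin{bmatrix}A\\B\end{bmatrix}:A\in\operatorname{skew}(p),\ B\in\mathbb R^{(n-p)\times p}\right\}.
$$

The polar-light parameterization [3] is

$$
\varphi_E:\mathcal T\to\operatorname{St}(n,p),\qquad
\varphi_E\left(\begin{bmatrix}A\\B\end{bmatrix}\right)=\begin{bmatrix}e^A\\B\end{bmatrix}(I_p+B^TB)^{-\frac12}. \tag{2.3}
$$

Its values have orthonormal columns because $e^A$ is orthogonal. It is smooth on all of $\mathcal T$ because the square root is smooth on symmetric positive definite matrices. Replacing $e^A$ with $\operatorname{Cay}(\frac12A)$ in (2.3) defines the Cayley variant $\varphi_E^{\mathsf{Cay}}$, which has the same two properties. Other base points are reached by the isometries of Section 2.1.

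### 2.3. The Cayley retraction

Fix $\hat U\in\operatorname{St}(n,p)$ and complete it to $\hat Q=\begin{bmatrix}\hat U&\hat U_\perp\end{bmatrix}\in O(n)$. Every $\xi\in T_{\hat U}\operatorname{St}(n,p)$ can be written as $\xi=\hat UA+\hat U_\perp B$ with $A\in\operatorname{skew}(p)$. The canonical Cayley retraction of Wen and Yin [9] is

$$
\mathcal R_{\hat U}(\xi)=\operatorname{Cay}\left(\tfrac12\Omega(\xi)\right)\hat U,\qquad
\Omega(\xi)=\hat Q\begin{bmatrix}A&-B^T\\B&0\end{bmatrix}\hat Q^T. \tag{2.4}
$$

## 3. Conditioning and interpolation error bounds

### 3.1. From polar-light coordinates to the manifold

We begin with the absolute condition number of $\varphi_E$.

**Lemma 3.1.** *For all $X,\Delta\in\mathcal T$, we have $\|d(\varphi_E)_X[\Delta]\|_F\le\|\Delta\|_F$.*

*Proof.* Write $X+t\Delta=\begin{bmatrix}A(t)\\B(t)\end{bmatrix}$ and consider the smooth curves

$$
U=\varphi_E(X+t\Delta),\qquad M=\begin{bmatrix}e^{A}\\B\end{bmatrix},\qquad H=(I_p+B^TB)^{\frac12}.
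$$

By (2.3), $M=UH$, so $\dot M=\dot UH+U\dot H$. Since $U^TU=I_p$, the matrix $U^T\dot U$ is skew-symmetric, whereas $\dot H$ is symmetric. Hence $\langle\dot U,U\dot H\rangle=\langle U^T\dot U,\dot H\rangle=0$. As $H-I_p$ is positive semidefinite, it follows that

$$
\|\dot U\|_F^2\le\langle\dot U,\dot UH\rangle=\langle\dot U,\dot M\rangle\le\|\dot U\|_F\|\dot M\|_F. \tag{3.1}
$$

Thus $\|\dot U\|_F\le\|\dot M\|_F$. The exponentials in (2.1) are orthogonal, which gives $\|\frac{d}{dt}e^A\|_F\le\|\dot A\|_F$. Therefore

$$
\|\dot U\|_F^2\le\|\dot M\|_F^2\le\|\dot A\|_F^2+\|\dot B\|_F^2=\|\Delta\|_F^2 .
$$

At $t=0$, this is the claim. $\square$

The main result follows by integration.

**Theorem 3.2.** *For all $X,Y\in\mathcal T$,*

$$
\operatorname{dist}_E(\varphi_E(X),\varphi_E(Y))\le\|X-Y\|_F. \tag{3.2}
$$

*In particular, (1.1) holds.*

*Proof.* The curve $U(t)=\varphi_E(X+t(Y-X))$, $0\le t\le1$, joins the two points within $\operatorname{St}(n,p)$. By Lemma 3.1, its speed is at most $\delta=\|X-Y\|_F$, so (2.2) gives (3.2). If $\delta<\frac23$, then $\delta\le3\delta\le2\arcsin(\frac32\delta)$, which yields (1.1). $\square$

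*Remark 3.3.* The constant $1$ in (3.2) is optimal for every $n$ and $p$. For $0\ne\Delta\in\mathcal T$, expanding (2.3) gives $\varphi_E(t\Delta)=E+t\Delta+\mathcal O(t^2)$. By the left inequality in (2.2) together with (3.2), the ratio $\operatorname{dist}_E(\varphi_E(0),\varphi_E(t\Delta))/\|t\Delta\|_F$ tends to $1$ as $t\to0$.

Consequently, an interpolation error in the coordinates is not amplified on the way back to the manifold. In the next statement, $Q$ and $S$ account for the choice of the coordinate center.

**Corollary 3.4.** *Let $Q\in O(n)$ and $S\in O(p)$, and suppose that $F(t)=Q\varphi_E(X(t))S$ for a curve $X:[a,b]\to\mathcal T$. Let $\gamma:[a,b]\to\mathcal T$ be an interpolant of $X$, and set $\tilde F(t)=Q\varphi_E(\gamma(t))S$. Then*

$$
\operatorname{dist}_E(F(t),\tilde F(t))\le\|X(t)-\gamma(t)\|_F\qquad\text{for all }t\in[a,b].
$$

*Proof.* Apply Theorem 3.2 and use that $U\mapsto QUS$ preserves distances. $\square$

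If a scheme with step size $h$ achieves $\|X(t)-\gamma(t)\|_F\le Kh^k$, then the manifold error is bounded by $Kh^k$ with the same constant $K$.

### 3.2. The Cayley setting

The proof of Lemma 3.1 needs only that $A\mapsto e^A$ is smooth, has orthogonal values, and does not increase the speed of skew-symmetric curves. The map $A\mapsto\operatorname{Cay}(\frac12A)$ also has the last property, cf. [4, Lem. 3.9].

To see this, let $A(t)$ be a smooth curve of skew-symmetric matrices of any size, and put $W=(I-\frac12A)^{-1}$. Since $(I-\frac12A)^T(I-\frac12A)=I+\frac14A^TA$, we have $\|W\|_2\le1$. From $\operatorname{Cay}(\frac12A)=2W-I$ we obtain

$$
\left\|\tfrac{d}{dt}\operatorname{Cay}(\tfrac12A)\right\|_F=\|W\dot AW\|_F\le\|\dot A\|_F. \tag{3.3}
$$

This leads to a strengthening of [4, Thm. 3.11].

**Theorem 3.5.** *For all $X,Y\in\mathcal T$,*

$$
\operatorname{dist}_E\big(\varphi_E^{\mathsf{Cay}}(X),\varphi_E^{\mathsf{Cay}}(Y)\big)\le\|X-Y\|_F .
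$$

*Proof.* In the proofs of Lemma 3.1 and Theorem 3.2, replace $e^A$ with $\operatorname{Cay}(\frac12A)$ and use (3.3) in place of (2.1). $\square$

Remark 3.3 and Corollary 3.4 hold for $\varphi_E^{\mathsf{Cay}}$ with the same proofs.

### 3.3. Conditioning of the Cayley retraction

For the retraction (2.4), the distance bound in [4, Thm. 3.13] is $2\arcsin(\|\xi-\eta\|_F)$, valid for $\|\xi-\eta\|_F<1$. It is implied by the following estimate.

**Theorem 3.6.** *For all $\hat U\in\operatorname{St}(n,p)$ and $\xi,\eta\in T_{\hat U}\operatorname{St}(n,p)$,*

$$
\operatorname{dist}_E(\mathcal R_{\hat U}(\xi),\mathcal R_{\hat U}(\eta))\le\sqrt2\,\|\xi-\eta\|_F .
$$

*Proof.* The map $\Omega$ is linear with skew-symmetric values, and $\|\Omega(\xi)\|_F^2=\|A\|_F^2+2\|B\|_F^2\le2\|\xi\|_F^2$. By (3.3) and $\|\hat U\|_2=1$, the curve $U(t)=\mathcal R_{\hat U}(\xi+t(\eta-\xi))$ satisfies

$$
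\|\dot U\|_F\le\|\Omega(\eta-\xi)\|_F\le\sqrt2\,\|\xi-\eta\|_F .
$$

Now apply (2.2). $\square$

## 4. Concluding remarks

Under the Euclidean metric, the polar-light parameterization and its Cayley variant are nonexpansive on the whole coordinate space (Theorems 3.2 and 3.5). This proves the main theorem of [4] without its smallness assumption, and it lowers the asymptotic amplification factor from $3$ to the optimal value $1$. For the canonical Cayley retraction, the factor drops from $2$ to $\sqrt2$ (Theorem 3.6). We do not claim that $\sqrt2$ is optimal.

These estimates concern only the passage from coordinates to the manifold. The inverse maps exist locally and can be ill-conditioned; we refer to [4] for their analysis.
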